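# The Worst-Case Step-Size Threshold of a Distributed Observer with Random Agent Activations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Do and Lee showed that a projection-averaging observer with random activations recovers the state of a jointly detectable, forward-Euler discretized linear plant over a random network if the step size is small enough. We determine how small it must be. Suppose that each of $N$ agents averages with conditional probability $p$ per step, and that each block of $B$ steps is jointly strongly connected with conditional probability at least $q$. Without their independence assumption, we prove exponential convergence, almost surely and in mean square, below an explicit step size. For fixed $N\ge3$, and apart from the Euler stability limit, the worst-case threshold has order $p\,(q/(q+pB))^{N-1}e^{-\Theta(pB+h)}$. Here $h$ is zero under independence and a binomial quantile otherwise. At $p=q/B$ this order is $q/B$, whereas the earlier guarantee has order at most $q^NB^{-N^2-1}$. For $q\le1/2$, no distributed observer can guarantee mean-square convergence beyond order $q/B$.

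## I. Introduction

Consider the forward-Euler implementation of $\dot x=Ax$ with step size $\alpha>0$, measured by agents $i\in\mathcal N:=\{1,\dots,N\}$, $N\ge2$:
$$x[k+1]=\Phi x[k],\qquad y_i[k]=C_ix[k],\qquad \Phi:=I_n+\alpha A. \tag{1}$$
Every agent must estimate all of $x[k]$ from its own output and from messages delivered over random directed links. The step size fixes how far the plant moves between two opportunities to communicate. The largest admissible $\alpha$ therefore tells us how fast the network has to run.

### A. Motivating Example

Suppose that only agent 1 observes an unstable mode. The links $1\to2$ and $2\to3$ work rarely, while agent 3 broadcasts at every step. If the agents seldom average, good estimates wait unused in their buffers. If they average often, agent 2 dilutes what it learned from agent 1 with the poor estimate of agent 3 before it can pass it on. This suggests that the admissible step size is not monotone in the activation rate. Section IV makes the example rigorous.

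### B. Distributed Observer

Coupling local observers through their unobservable subspaces is an established approach for fixed graphs [4], for graphs that are always strongly connected [5], and under fast switching [6]. Weaker connectivity is treated in [2], [3] under the condition $AP_i=P_iA$, where $P_i$ is the orthogonal projector onto the unobservable subspace of agent $i$. Under this condition, plant growth and network contraction separate exactly [3]. For $A=0$ the coupling is a distributed linear equation solver, with rate bounds for deterministic directed graphs in [8], [9] and for undirected random graphs in [10]. A different architecture [7] achieves any rate over deterministic jointly strongly connected graphs, using age indices and a decomposition built from all the $C_i$.

The closest work is that of Do and Lee [1]. They allow random links and activations, assumed conditionally independent, and replace commutativity by a small step size. Their bound rests on a compactness argument and on one very unlikely activation pattern. They describe it as conservative and suggest that its nonmonotonicity in the activation rate may come from the proof. This leaves a question: *what is the true step-size threshold of this observer, and how much could another observer gain?*

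### C. Main Contribution

We keep the observer of [1] unchanged and strengthen its main theorem.

1. Under joint detectability and the connectivity assumption of [1], a positive lower bound on the conditional activation probabilities suffices. No independence is needed, agents may be active at every step, and convergence also holds in mean square.
2. The step-size bound is explicit. For $N\ge3$ and a common activation probability, it matches a worst-case example up to constants depending on $N$, in the prefactor and in the exponent. This holds both with and without independence.
3. With $p=q/B$, the network permits step sizes of order $q/B$. For fixed $N$ and $q\le1/2$, this order is worst-case optimal for mean-square convergence among all distributed observers.

Section II states the results. Section III proves convergence and compares it with [1], Section IV gives the worst-case example, and Section V concludes.

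*Notation:* $\|\cdot\|$ is the Euclidean norm or its induced norm, and $\|X\|_{L^2}:=(\mathbb EX^2)^{1/2}$. Time intervals consist of integers, and logarithms are natural. $\mathrm{Bin}(m,p)$ denotes a binomial random variable. The constants in $\Theta(\cdot)$ are positive and depend only on $N$.

## II. Distributed Observer Design

Let $\bar{\mathcal O}_i$ be the unobservable subspace of $(C_i,A)$, let $P_i$ be its orthogonal projector, and put $Q_i:=I_n-P_i$. Write $Q_i=M_iM_i^\top$, where $M_i$ has orthonormal columns. Choose $\bar L_i$ so that $F_i:=M_i^\top AM_i-\bar L_iC_iM_i$ is Hurwitz, and set $L_i:=M_i\bar L_i$.

Let $\Pi$ be the orthogonal projector onto $\mathcal S:=\bigcap_i\bar{\mathcal O}_i$. Put $\Pi^\perp:=I_n-\Pi$ and $\|z\|_{\mathcal S}:=\|\Pi^\perp z\|$. Define
$$c_A:=\|\Pi^\perp A\Pi^\perp\|,\qquad \sigma:=\min_{\|z\|_{\mathcal S}=1}\max_i\|Q_iz\|^2\in(0,1],$$
with $\sigma:=1$ if $\mathcal S=\mathbb R^n$.

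**Assumption 1.** The pair $(\operatorname{col}(C_1,\dots,C_N),A)$ is detectable.

Then $F:=\operatorname{diag}(F_1,\dots,F_N,A|_{\mathcal S})$ is Hurwitz. Let $\gamma_0$ be the spectral radius of $I+\alpha F$. We have $\gamma_0<1$ exactly when $\alpha$ is below the Euler limit $\alpha_{\rm E}:=\min_\lambda(-2\operatorname{Re}\lambda/|\lambda|^2)$, where $\lambda$ runs over the eigenvalues of $F$.

At step $k$, agent $i$ has a random set $\mathcal N_i[k]\subseteq\mathcal N\setminus\{i\}$ of in-neighbors and an activation variable $\Delta_i^k\in\{0,1\}$. It *averages* at step $k$ if $\Delta_i^k=0$. Let $\mathcal F_k$ be generated by the links and activations before step $k$. An interval is *connected* if the union of its graphs is strongly connected. A *block* is an interval $[mB,(m+1)B)$.

**Assumption 2.** There are $0<p\le\bar p\le1$ such that $p\le\mathbb P(\Delta_i^k=0\mid\mathcal F_k)\le\bar p$ for all $i,k$.

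**Assumption 3.** There are $B\in\mathbb N$ and $q\in(0,1]$ such that, given $\mathcal F_{mB}$, the block $[mB,(m+1)B)$ is connected with probability at least $q$, for all $m$.

The theorem of [1] also needs $\bar p<1$ and the following condition, which is optional here.

**Assumption 4.** Given $\mathcal F_k$, the variables $\Delta_1^k,\dots,\Delta_N^k$ are independent. Given $\mathcal F_{mB}$, the activations in $[mB,(m+1)B)$ are independent of the links in that block.

We now recall the observer of [1]. Agent $i$ stores vectors $\hat x_{i|j}[k]$ for $j\in\mathcal M_i[k]$, where $\mathcal M_i[0]=\{i\}$. The vector $\hat x_{i|i}$ is its estimate and the others are buffered copies. Initial conditions are deterministic. With $\mathcal M_i^+[k]:=\mathcal M_i[k]\cup\mathcal N_i[k]$, the agent computes, for $j\in\mathcal M_i^+[k]$,
$$\hat x_{i|j}[k^+]=\begin{cases}\Phi\hat x_{i|i}[k]+\alpha L_i(y_i[k]-C_i\hat x_{i|i}[k]),&j=i,\\ \hat x_{j|j}[k^+],&j\in\mathcal N_i[k],\\ \Phi\hat x_{i|j}[k],&\text{otherwise.}\end{cases}$$
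If $\Delta_i^k=1$, it keeps all these vectors and sets $\mathcal M_i[k+1]=\mathcal M_i^+[k]$. If $\Delta_i^k=0$, it sets $\mathcal M_i[k+1]=\{i\}$ and
$$\hat x_{i|i}[k+1]=Q_i\hat x_{i|i}[k^+]+\frac{1}{|\mathcal M_i^+[k]|}P_i\sum_{j\in\mathcal M_i^+[k]}\hat x_{i|j}[k^+].$$
We study the error $\varepsilon[k]:=\max_i\|\hat x_{i|i}[k]-x[k]\|$.

**Definition 1.** The *load* of an interval is the largest number of times that one agent averages in it. An interval $[s,t)$ is

- a *flush* if every agent averages in it;
- a *round* if, for some $s'\in[s,t)$, the interval $[s,s']$ is connected and $[s',t)$ is a flush;
- an *$H$-sweep* if it consists of $N-1$ consecutive rounds followed by a flush, each of load at most $H$.

The *network exponent* is
$$\Lambda:=\sup\frac{\pi}{4T}(N+1)^{-2NH}. \tag{2}$$
The supremum runs over all $T,H\in\mathbb N$ and $\pi\in[0,1]$ such that, for every $m$, the interval $[mT,(m+1)T)$ is an $H$-sweep with probability at least $\pi$ given $\mathcal F_{mT}$.

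Thus $\Lambda$ is determined by the law of the links and activations alone. To estimate it, put
$$\theta:=\frac{q}{q+pB},\qquad h:=\begin{cases}0,&\text{with Assumption 4},\\ \max\{r\in\mathbb Z:\mathbb P(\mathrm{Bin}(B-1,\bar p)\ge r)\ge q\},&\text{without it.}\end{cases}$$
In both settings $0\le h\le B-1$, and $h=0$ whenever $\bar pB\le q$.

**Theorem 1.** *Let Assumption 1 hold.*

*(a) For every law of the links and activations, every $\alpha>0$ and every initial condition,*
$$\limsup_{k\to\infty}\|\varepsilon[k]\|_{L^2}^{1/k}\le\gamma_c,\qquad \limsup_{k\to\infty}\varepsilon[k]^{1/k}\le\gamma_c\quad\text{a.s.},$$
*where*
$$\gamma_c:=\max\{\gamma_0,\ (1+c_A\alpha)e^{-\sigma\Lambda}\}.$$
*For some initial condition, both upper limits are at least $\gamma_0$.*

*(b) Under Assumptions 2 and 3,*
$$\Lambda\ge\Lambda_-:=p\,\theta^{N-1}(N+1)^{-28ND},\qquad D:=h+\frac{\bar p}{p}\bigl(pB+\log(4N)\bigr).$$

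Under Assumptions 1–3, the errors therefore decay exponentially whenever
$$0<\alpha<\min\{\alpha_{\rm E},\ \sigma\Lambda/c_A\}, \tag{3}$$
where the second term is infinite if $c_A=0$. Since $\gamma_0\to1$ as $\alpha\to0$, the rate is exactly $\gamma_0$ for all small $\alpha$.

**Theorem 2.** *Let $N\ge2$, $B\in\mathbb N$, $p,q\in(0,1]$, $\sigma\in(0,1/4]$ and $a>0$. Choose the setting with or without Assumption 4, and set $\bar p=p$. There are a jointly observable plant with this $\sigma$ and $c_A=a$, and a network in the chosen setting satisfying Assumptions 2 and 3, with the following properties.*

*(a) For all gains and all $\alpha>0$, some initial condition gives*
$$\limsup_{k\to\infty}\varepsilon[k]^{1/k}\ge(1+a\alpha)e^{-\sigma\Lambda_+}\quad\text{a.s.},$$
*where*
$$\Lambda_+:=6p\theta\varphi^{N-2},\qquad\varphi:=\min\{\tfrac12,\ 8\theta e^{-(pB+h)/8}\}.$$

*(b) Let $q\le1/2$. Consider any observer in which each agent uses only its own outputs, messages received at earlier steps, and randomness that does not depend on $x[0]$. If it converges in mean square for every $x[0]$, then $\alpha<q/(aB)$.*

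Fix $N$, $B$, $q$, $p=\bar p$, $\sigma$, $c_A$ and one of the two settings. Define the *worst-case threshold* $\alpha^\star$ as the supremum of all $\bar\alpha$ with the following property. For every jointly detectable plant and every network with these parameters, and for all gains and initial conditions, $\varepsilon[k]\to0$ a.s. whenever $0<\alpha<\min\{\bar\alpha,\alpha_{\rm E}\}$.

**Corollary 1.** *If $\sigma\le1/4$ and $c_A>0$, then $\sigma\Lambda_-/c_A\le\alpha^\star\le2\sigma\Lambda_+/c_A$. In particular, for $N\ge3$,*
$$\alpha^\star=\Theta(1)\,\frac{\sigma}{c_A}\;p\Bigl(\frac{q}{q+pB}\Bigr)^{N-1}e^{-\Theta(pB+h)}. \tag{4}$$

## III. Proof of Theorem 1

Define the *stored errors* $e_{i|j}[k]:=\hat x_{i|j}[k]-x[k]$ and $e_{i|j}[k^+]:=\hat x_{i|j}[k^+]-x[k+1]$. Write $e_i:=e_{i|i}$ for the local error. Then
$$e_i[k^+]=\Phi e_i[k]-\alpha L_iC_ie_i[k]. \tag{5}$$
The error of a copy is either multiplied by $\Phi$ or replaced by the sender's error $e_j[k^+]$. If agent $i$ averages, then
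$$e_i[k+1]=P_i\bar e_i[k]+Q_ie_i[k+1], \tag{6}$$
where $\bar e_i[k]$ is the mean of $e_{i|j}[k^+]$ over $j\in\mathcal M_i^+[k]$.

### A. Error Dynamics: Locally Observable Part

As in [1], the identities $M_i^\top P_i=0$, $M_i^\top AP_i=0$ and $C_iP_i=0$ give, on every sample path,
$$M_i^\top e_i[k+1]=(I+\alpha F_i)M_i^\top e_i[k]. \tag{7}$$
Since $C_i=C_iQ_i$, the quantity
$$\eta[k]:=\max_i\max\{\|Q_ie_i[k]\|,\ \|Q_ie_i[k+1]\|,\ \alpha\|L_iC_ie_i[k]\|\}$$
is deterministic and is $O(\gamma^k)$ for every $\gamma>\gamma_0$.

### B. Error Dynamics: Locally Unobservable Part

Put $g:=1+c_A\alpha$. For an agent $\nu$ and $r\in\mathbb N\cup\{\infty\}$, define a seminorm by
$$|z|_{\nu,r}^2:=\|z\|_{\mathcal S}^2+(N+1)^{-r}\|Q_\nu z\|^2.$$
The second term records what is known about $z$ through the sensor of agent $\nu$. The plant dynamics leave its weight unchanged, and one averaging step costs a factor $N+1$.

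**Lemma 1.** *Let $i,\nu\in\mathcal N$ and $r\in\mathbb N\cup\{\infty\}$.*

*(a) For all $z$, we have $|\Phi z|_{\nu,r}\le g|z|_{\nu,r}$.*

*(b) Let $\bar v$ be the mean of $v_1,\dots,v_m$, where $m\le N$. If $\|v_l\|_{\mathcal S}\le R$ for all $l$ and $|v_1|_{\nu,r}\le R$, then $|P_i\bar v|_{\nu,r+1}\le R$.*

*Proof.* See Appendix A. ∎

Let $\Xi[k]:=\max\{\|e_{i|j}[k]\|_{\mathcal S}:i\in\mathcal N,\ j\in\mathcal M_i[k]\}$.

**Lemma 2.** *For all $\alpha>0$ and $s<t$,*
$$\Xi[t]\le\rho\,g^{t-s}\Bigl(\Xi[s]+5\sum_{k=s}^{t-1}\eta[k]\Bigr) \tag{8}$$
*holds with $\rho=1$. If $[s,t)$ is an $H$-sweep, it holds with $\rho=(1+\sigma(N+1)^{-2NH})^{-1/2}$.*

*Proof.* See Appendix B. ∎

We now prove part (a) of the theorem. Fix $\gamma>\gamma_c$. Choose $(T,H,\pi)$ in (2) such that $\delta:=\sigma(N+1)^{-2NH}$ satisfies $ge^{-\pi\delta/(4T)}<\gamma$. Let $\rho_m:=(1+\delta)^{-1/2}$ if $[mT,(m+1)T)$ is an $H$-sweep, and $\rho_m:=1$ otherwise. Since $\delta\le1$,
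$$\mathbb E[\rho_m^2\mid\mathcal F_{mT}]\le1-\pi\delta/2\le e^{-\pi\delta/2}.$$
The variable $\Xi[mT]$ is bounded and $\mathcal F_{mT}$-measurable. Hence (8) and Minkowski's inequality give
$$\|\Xi[(m+1)T]\|_{L^2}\le g^Te^{-\pi\delta/4}\|\Xi[mT]\|_{L^2}+O(\gamma^{mT}).$$
Iterating, and using (8) with $\rho=1$ between multiples of $T$, we obtain $\|\Xi[k]\|_{L^2}=O(\gamma^k)$.

Next consider the components in $\mathcal S$. Choose a norm $|\cdot|_*$ on $\mathcal S$ in which $\Phi|_{\mathcal S}$ has induced norm $\gamma'<\gamma$. Let $Y[k]$ be the maximum of $|\Pi e|_*$ over the errors $e$ stored at time $k$. We have $\Pi L_i=0$, $\Pi Q_i=0$ and $\Pi P_i=\Pi$. Output injection therefore leaves these components unchanged, and averaging takes convex combinations of them. From $\Pi\Phi=\Phi\Pi+\Pi\Phi\Pi^\perp$ we get
$$Y[k+1]\le\gamma'Y[k]+c'\,\Xi[k]$$
for a constant $c'$. Thus $\|Y[k]\|_{L^2}=O(\gamma^k)$, and so $\|\varepsilon[k]\|_{L^2}=O(\gamma^k)$.

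For $\tilde\gamma>\gamma$, the series $\sum_k\tilde\gamma^{-2k}\varepsilon[k]^2$ has finite expectation and hence converges a.s. Letting $\gamma$ and $\tilde\gamma$ decrease to $\gamma_c$ along sequences proves both upper bounds.

For the lower bound, suppose first that $\gamma_0$ is the spectral radius of some $I+\alpha F_i$. Then (7) attains this rate for a suitable $e_i[0]$. Otherwise $\gamma_0$ is the spectral radius of $\Phi|_{\mathcal S}$. Taking $e_i[0]=v\in\mathcal S$ for all $i$ makes every stored error equal to $\Phi^kv$, and a suitable $v$ attains the rate.

Part (b) follows from the next lemma.

**Lemma 3.** *Under Assumptions 2 and 3, the values $H=\lfloor13D\rfloor$ and $\pi=\frac12(\theta/4)^{N-1}$ are admissible in (2) for some $T\le2ND/p$.*

*Proof.* See Appendix C. ∎

The lemma gives
$$\Lambda\ge\frac{p\,\theta^{N-1}(N+1)^{-26ND}}{4^{N+1}ND}.$$
Since $N\ge2$ and $D\ge2$, each of $4^{N+1}$ and $ND$ is at most $(N+1)^{ND}$. This completes the proof of Theorem 1. ∎

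### C. Parameter Selection

For $N\ge3$ and $\bar p=p$, and under Assumption 4, formula (4) has three regimes.

| Activation probability | Order of $c_A\alpha^\star/\sigma$ |
|---|---|
| $p\le q/B$ | $p$ |
| $q/B\le p\le1/B$ | $(q/B)\,(q/(pB))^{N-2}$ |
| $p\ge1/B$ | $(q^{N-1}/B)\,e^{-\Theta(pB)}$ |

In the worst case, nonmonotonicity is thus a property of the observer itself. The best order, $q/B$, is attained at $p=q/B$, which is roughly one averaging step per connected block. Since $h=0$ there, independence is not needed to attain it. The choice $p=1/B$, which optimizes the bound of [1], gives only $q^{N-1}/B$.

Dropping Assumption 4 replaces $pB$ by $pB+h$ in the exponent of (4). This loss can be unbounded: at $p=1/B$, the quantile $h$ tends to infinity as $q\to0$ and $B\to\infty$.

### D. Comparison with [1]

The proof in [1] establishes contraction at $\alpha=0$ and then perturbs. Lemma 2 instead separates the plant growth $g^{t-s}$ from an explicit factor $\rho$ for every $\alpha$, using only the invariance of the subspaces $\bar{\mathcal O}_i$. Unlike the exact separation in the commuting case [3], it measures plant growth by a norm.

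With common activation bounds, the step size guaranteed in [1] is at most of order $p_K/B$ for a fixed plant with $c_A>0$, where
$$p_K=q^N\bigl[p(1-\bar p)^{B-1}\bigr]^{N^2}.$$
Its best order is $q^NB^{-N^2-1}$, compared with $q/B$ here.

The constant in $\Lambda_-$ is crude. For moderate $B$ and $q$, other triples in (2) give better numbers. Under Assumptions 2–4, for every $W\in\mathbb N$ we may take $H=1$, $T=N(2W-1)B$ and
$$\pi_W=\bigl(1-(1-q)^W\bigr)^{N-1}\Bigl[\bigl((W-1)B+1\bigr)\,p\,(1-\bar p)^{(2W-1)B-1}\Bigr]^{N^2}.$$

To see this, consider activation patterns on $2W-1$ blocks in which every agent averages exactly once, no earlier than the last step of block $W$. There are $((W-1)B+1)^N$ such patterns, and each has conditional probability at least $[p(1-\bar p)^{(2W-1)B-1}]^N$. Given the past and its own activations, a block is connected with probability at least $q$. By backward induction over the blocks, requiring a connected block among the first $W$ multiplies the lower bound by $1-(1-q)^W$. We impose this requirement on the $N-1$ rounds and omit it for the flush.

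The case $W=1$ gives $\pi_1=p_K/q$, so (2) includes the event used in [1]. For the parameters $N=4$, $B=31$, $q=0.002$, $p=\bar p=1/31$ simulated there, $p_K\approx3\cdot10^{-42}$, whereas $\pi_2\approx10^{-28}$ on an interval three times as long. These worst-case guarantees remain far below the step sizes that work in that particular simulation.

## IV. Worst-Case Example: Proof of Theorem 2

**The plant.** Take $n=2$ and $A=aI_2$. Choose unit vectors $v_1$ and $v_2=\dots=v_N$ with $v_1^\top v_N=c:=1-2\sigma$. Let $C_i$ be a unit row vector orthogonal to $v_i$. Then $\bar{\mathcal O}_i=\mathbb Rv_i$, $\mathcal S=\{0\}$ and $c_A=a$. The minimum defining $\sigma$ is attained on the bisector of $v_1$ and $v_N$ and equals $(1-c)/2$, as required.

**The network.** We adapt the standard directed path with backward links, whose hitting times are exponential. The links $N\to i$, $i<N$, are always present. Let $\mathcal T:=\{B-1,2B-1,\dots\}$. At a step $s\in\mathcal T$, the links $1\to2\to\dots\to N$ are added if a Bernoulli($q$) variable $\chi_s$ equals one.

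- If $h=0$, all activations and all $\chi_s$ are independent, and each agent averages with probability $p$.
- If $h\ge1$, all agents average simultaneously, with probability $p$ independently at each step. We set $\chi_s=1$ when at least $h$ of the $B-1$ steps before $s$ are averaging steps and an independent coin succeeds. By the definition of $h$, the coin can be biased so that $\mathbb P(\chi_s=1)=q$.

Assumptions 2 and 3 hold in both cases, and Assumption 4 holds in the first.

For $t\in\mathcal T$, let *cell $t$* consist of $\chi_t$ and the activations at the nonnegative steps in $[t-B,t)$. The cells are independent. If $t\ge B$ and $X$ counts the averaging steps of one agent in cell $t$, then
$$\mathbb E[\chi_t2^{-X}]\le q\min\{2^{-h},(1-p/2)^B\}\le q\,2^{-h/2}e^{-pB/4}. \tag{9}$$
Indeed, $\chi_t=1$ forces $X\ge h$, and conditioning on $\chi_t=1$ can only increase $X$ stochastically.

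**A backward walk.** Start from $e_i[0]=v_i$. By (7), output injection vanishes at all times. Hence $e_i[k]=(1+a\alpha)^kz_i[k]v_i$ with $z_i[k]\in(0,1]$. The scalar $z_i$ changes only when agent $i$ averages, and then
$$z_i[k+1]=\frac1{|\mathcal M_i^+[k]|}\sum_{j\in\mathcal M_i^+[k]}(v_i^\top v_j)\,z_j[\tau_{ij}].$$
Here $\tau_{ii}=k$, and for $j\ne i$, $\tau_{ij}\le k$ is the last step at which the link $j\to i$ was present.

Fix a realization of the network and define a walk on agent–time pairs, stopped at time $0$. From $(i,k+1)$ it moves to $(i,k)$ if $\Delta_i^k=1$. Otherwise it moves to $(j,\tau_{ij})$, with $j$ uniform in $\mathcal M_i^+[k]$.

For the walk started at $(N,k)$, the value $z_N[k]$ is the mean of $c^J$, where $J$ counts the moves into or out of agent 1. Let $V_k$ be the mean number of moves into agent 1. Every move out of agent 1 follows a move into it. Jensen's inequality and $-\log(1-2\sigma)\le3\sigma$ therefore give
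$$\log z_N[k]\ge2V_k\log c\ge-6\sigma V_k. \tag{10}$$

**Descending the path.** For $i<N$ and $t\in\mathcal T$, let $f_i(t)$ be the probability that the walk from $(i,t)$ reaches agent 1 without first visiting agent $N$. It depends only on the cells up to $t$, and $f_1\equiv1$. We claim that
$$\mathbb E[\chi_tf_i(t)]\le q\varphi^{i-1}. \tag{11}$$

This is clear for $i=1$. For $1<i<N$, the set $\mathcal M_i^+$ is always $\{i,N\}$ or $\{i-1,i,N\}$. Splitting at the first change of agent gives
$$f_i(t)=\sum_{s\in\mathcal T,\ s<t}\kappa(t,s)\,\chi_s\,f_{i-1}(s),$$
where $\kappa(t,s)\chi_s$ is the probability that this change leads to $(i-1,s)$.

Explicitly, let $k'$ be the first averaging step of agent $i$ at or after $s$. Set $\kappa(t,s)=0$ unless $k'<t$ and $\chi_{s'}=0$ for all $s'\in\mathcal T\cap(s,k']$. In that case $\kappa(t,s)$ is $1/3$ times the product of $1/|\mathcal M_i^+|$ over the averaging steps of $i$ in $(k',t)$. So $\kappa(t,s)$ depends only on the cells after $s$. It is at most $2^{-X}$, where $X$ counts the averaging steps of $i$ in $[s,t)$.

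By independence of the cells, (11) follows by induction on $i$ once we show
$$\Sigma:=\sum_{s\in\mathcal T,\ s<t}\mathbb E[\chi_t\kappa(t,s)]\le\varphi.$$
Whenever the walk can move to agent $i-1$, it is equally likely to move to agent $N$. Hence $\sum_s\kappa(t,s)\chi_s\le1/2$. Multiplying by $\chi_t$ and taking expectations gives $q\Sigma\le q/2$. Moreover, (9) and the inequality $2\sinh x\ge xe^{x/2}$ give
$$\Sigma\le q\,2^{-h/2}e^{-pB/4}\sum_{m\ge0}e^{-mpB/2}=\frac{q\,2^{-h/2}}{2\sinh(pB/4)}\le\frac{4q}{pB}e^{-(pB+h)/8}.$$
If $pB\ge q$, then $q/(pB)\le2\theta$, and the two bounds yield $\Sigma\le\varphi$. If $pB<q$, then $h=0$ and $\theta>1/2$, so $\varphi=1/2$ and the first bound suffices. This proves (11).

**Counting descents.** For $s\in\mathcal T$ with $s<k$, let $k'$ now be the first averaging step of agent $N$ at or after $s$. Let $\iota_s$ indicate that $k'<k$ and that $\chi_{s'}=0$ for all $s'\in\mathcal T\cap(s,k']$. This indicator depends only on the cells after $s$.

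The walk moves from agent $N$ to $(N-1,s)$ with probability at most $\iota_s\chi_s/2$. Every move into agent 1 ends a descent that begins with such a move. Therefore
$$V_k\le\tfrac12\sum_s\iota_s\chi_sf_{N-1}(s).$$
Distinct $s$ with $\iota_s\chi_s=1$ have distinct $k'$. So $\sum_s\iota_s\chi_s$ is bounded both by the number of averaging steps of agent $N$ before $k$ and by $\sum_{s<k}\chi_s$. Independence and (11) now give
$$\mathbb EV_k\le\tfrac12\varphi^{N-2}\,\mathbb E\sum_s\iota_s\chi_s\le\tfrac k2\min\{p,q/B\}\,\varphi^{N-2}\le kp\theta\varphi^{N-2}.$$
By (10) and the reverse Fatou lemma, $\lambda:=\limsup_kk^{-1}\log z_N[k]\le0$ satisfies $\mathbb E\lambda\ge-\sigma\Lambda_+$.

It remains to show that $\lambda$ is a.s. constant. Take two realizations that differ in finitely many cells and in which every agent averages infinitely often. After the last difference and one further flush, their sets $\mathcal M_i$ coincide. From then on, the positive scalars representing their stored errors undergo the same nonnegative linear maps, so they stay within constant factors of each other. The two realizations thus have the same $\lambda$. Kolmogorov's zero–one law gives $\lambda\ge-\sigma\Lambda_+$ a.s., which proves (a).

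**Arbitrary observers.** Part (b) is the usual erasure argument; compare [13]. For both initial states $x[0]=\pm v_N$, the output $y_N$ vanishes identically. With probability $(1-q)^m$, agent $N$ receives nothing in the first $m$ blocks, and its estimate at time $mB$ is then the same in both cases. The two mean-square errors therefore sum to at least
$$2\bigl[(1-q)(1+a\alpha)^{2B}\bigr]^m.$$
If $a\alpha\ge q/B$ and $q\le1/2$, the bracket is at least $(1-q)(1+2q)\ge1$. This proves (b). ∎

*Proof of Corollary 1.* The lower bound follows from (3). For the upper bound, $p\theta\le1/2$ gives $\sigma\Lambda_+\le3/4$, and so $e^{\sigma\Lambda_+}\le1+2\sigma\Lambda_+$. By Theorem 2(a), the error in the example is a.s. unbounded for every $\alpha>2\sigma\Lambda_+/c_A$. In that example the $F_i$ are arbitrary negative scalars, so the gains can be chosen with $\alpha_{\rm E}>\alpha$. ∎

## V. Conclusion

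Under joint detectability and Assumptions 2 and 3, the observer of Do and Lee converges almost surely and in mean square below an explicit step size, without any independence assumption. For $N\ge3$, a common activation probability and $\sigma\le1/4$, its worst-case threshold is given by (4). The constants depending on $N$, including the one in the exponent, remain to be determined. Sharper bounds for individual networks are another direction for further work.

## Appendix A: Proof of Lemma 1

Since $\mathcal S\subseteq\bar{\mathcal O}_i$, the projector $\Pi^\perp$ commutes with $P_i$, and $Q_i\Pi^\perp=\Pi^\perp Q_i=Q_i$. Hence $\|P_iz\|_{\mathcal S}\le\|z\|_{\mathcal S}$ and $\|Q_iz\|\le\|z\|_{\mathcal S}$.

(a) Invariance of $\mathcal S$ gives $\Pi^\perp\Phi=\Pi^\perp\Phi\Pi^\perp$, so $\|\Phi z\|_{\mathcal S}\le g\|z\|_{\mathcal S}$. Invariance of $\bar{\mathcal O}_\nu$ gives $Q_\nu\Phi=Q_\nu\Phi Q_\nu$, so
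$$\|Q_\nu\Phi z\|\le\|\Phi Q_\nu z\|_{\mathcal S}\le g\|Q_\nu z\|.$$
Together these prove (a).

(b) The case $r=\infty$ follows from convexity. Let $r<\infty$ and put $\omega:=(N+1)^{-r}$. Replacing each $v_l$ by $\Pi^\perp v_l$, we may assume that $v_l\in\mathcal S^\perp$. For $u:=P_i\bar v$ we have $\bar v^\top u=\|u\|^2$. This gives a dissipation identity of the kind familiar from projected consensus [11]:
$$\frac1m\sum_l\|v_l\|^2=\|u\|^2+\frac1m\sum_l\|v_l-u\|^2.$$
Averaging the squared hypotheses, we obtain
$$R^2\ge\|u\|^2+\frac1m\bigl(\|v_1-u\|^2+\omega\|Q_\nu v_1\|^2\bigr).$$
Also $\|Q_\nu u\|\le\|v_1-u\|+\|Q_\nu v_1\|$, so the Cauchy–Schwarz inequality gives
$$\|Q_\nu u\|^2\le(1+\omega^{-1})\bigl(\|v_1-u\|^2+\omega\|Q_\nu v_1\|^2\bigr).$$
Since $m\le N\le\omega^{-1}$, we have $m(1+\omega^{-1})\le(N+1)/\omega$. Therefore $R^2\ge\|u\|^2+\frac{\omega}{N+1}\|Q_\nu u\|^2$. ∎

## Appendix B: Proof of Lemma 2

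Define
$$R[s]:=\Xi[s]+\eta[s],\qquad R[k^+]:=gR[k]+2\eta[k],\qquad R[k+1]:=R[k^+]+2\eta[k].$$
Since $g\ge1$, it suffices to prove $\Xi[t]\le\rho R[t]$.

Fix $\nu\in\mathcal N$. Say that an error $e$ stored at stage $k$ or $k^+$ *has level $r$* if $|e|_{\nu,r}$ is at most the value of $R$ at that stage. An error of level $r$ also has every larger level. At time $s$, all stored errors have level $\infty$, and $e_\nu[s]$ has level $1$.

Lemma 1, equations (5) and (6), and the bound $|z|_{\nu,r}\le2\|z\|$ yield two rules.

1. Propagation from $k$ to $k^+$ preserves levels, as does retention from $k^+$ to $k+1$. A refreshed copy has the level of the sender's local error.
2. If an agent averages errors that all have level $\infty$, and one of them has level $r$, then its new local error has level $r+1$.

By induction, all stored errors have level $\infty$ at all stages. This proves the claim with $\rho=1$.

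Now let $[s,t)$ be an $H$-sweep with division points $s=t_0<\dots<t_N=t$, and put $r_d:=1+2dH$. We show that, for $0\le d\le N-1$, at least $d+1$ agents have local errors of level $r_d$ at time $t_d$. This holds for $d=0$.

Assume it for some $d\le N-2$, and let $\mathcal I$ be the set of these agents. An agent's own error is always among those it averages. The members of $\mathcal I$ therefore keep level $r_d+H$ throughout the round $[t_d,t_{d+1})$, including at time $t_{d+1}$. If $\mathcal I=\mathcal N$, we are done.

Otherwise, the connected part of the round contains a link $j\to i$ with $j\in\mathcal I$ and $i\notin\mathcal I$, at some step $k$. Let $k'\ge k$ be the first averaging step of agent $i$ from then on. By the definition of a round, $k'<t_{d+1}$. At step $k'$, agent $i$ holds a copy from $j$ that was last refreshed in $[k,k']$. This copy has level $r_d+H$, so $e_i[k'+1]$ has level $r_d+H+1$. Agent $i$ averages at most $H-1$ more times in the round, so $e_i[t_{d+1}]$ has level $r_{d+1}$. This completes the induction.

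During the final flush, and at time $t$, every local error consequently has level $r_{N-1}+H\le2NH$. Every agent empties its buffer in the flush. Each copy held at time $t$ was thus sent during the flush and also has level $2NH$.

The number $R[t]$ does not depend on $\nu$. Hence every error $e$ stored at time $t$ satisfies
$$R[t]^2\ge\|e\|_{\mathcal S}^2+(N+1)^{-2NH}\max_\nu\|Q_\nu e\|^2\ge\bigl(1+\sigma(N+1)^{-2NH}\bigr)\|e\|_{\mathcal S}^2.\qquad∎$$

## Appendix C: Proof of Lemma 3

Put $W:=\lceil\log(4N)/(pB)\rceil$, $K:=WB$ and $b:=3\bar pK$. Then
$$\log(4N)\le pK\le pB+\log(4N).$$
A *window* consists of $W$ consecutive blocks. Probabilities concerning a block or window are conditional on the past at its start.

**Load estimate.** Let $X$ count the averaging steps of one agent in the $K$ steps starting at a bounded stopping time $\tau$. Successive conditioning gives
$$\mathbb E[e^X\mid\mathcal F_\tau]\le(1+(e-1)\bar p)^K\le e^{2\bar pK}.$$
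By Markov's inequality,
$$\mathbb P(X>b\mid\mathcal F_\tau)\le e^{-\bar pK}\le\frac1{4N}. \tag{12}$$
These $K$ steps thus have load at most $b$ with conditional probability at least $3/4$. A window fails to be a flush with probability at most $N(1-p)^K\le1/4$. It is therefore a flush of load at most $b$ with probability at least $1/2$.

**Good blocks.** Call a block *good* if it is connected and has load at most $h+1+b$. We claim that this has probability at least $3q/4$. Under Assumption 4, the claim follows from (12) and independence.

Without Assumption 4, fix an agent. Its number of averaging steps among the first $B-1$ steps of the block is stochastically dominated by $\mathrm{Bin}(B-1,\bar p)$. By the maximality of $h$, this number reaches $h+1$ with probability less than $q$. To exceed $h+1+b$ in the whole block, the agent must reach $h+1$ within these $B-1$ steps and then average more than $b$ further times. By (12), this has probability at most $q/(4N)$. A union bound over the agents and Assumption 3 prove the claim.

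**Connected windows of small load.** Let $J$ be the index of the first good block in a window, with $J=\infty$ if there is none. For $1\le r\le W$, let $G_r$ be the event that the first $r-1$ blocks together have load at most $b$. These events decrease in $r$, and $\mathbb P(G_r)\ge3/4$. Put
$$u:=\sum_{r=1}^W\mathbb P(J=r,\ G_r).$$
Monotonicity gives $\mathbb P(J<r,\ G_r)\le u$. The event $\{J\ge r\}\cap G_r$ is determined before block $r$, so
$$\mathbb P(J=r,\ G_r)\ge\tfrac{3q}4\,\mathbb P(J\ge r,\ G_r)\ge\tfrac{3q}4\bigl(\tfrac34-u\bigr).$$
Summing over $r$ gives $u\ge y(\frac34-u)$ with $y:=3qW/4\ge q/(pB)$. Hence
$$u\ge\frac34\cdot\frac{y}{1+y}\ge\frac34\,\theta.$$
The part of the window after block $J$ has load at most $b$ with conditional probability at least $3/4$. The window is thus connected and has load at most $h+1+3b$ with probability at least $9\theta/16\ge\theta/2$.

**Sweeps.** Such a window, followed by a window that is a flush of load at most $b$, forms a round. Its load is at most
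$$h+1+4b=h+1+12\bar pK\le13D.$$
Two consecutive windows therefore form a round of load at most $\lfloor13D\rfloor$ with probability at least $\theta/4$. By successive conditioning, $2N-1$ consecutive windows form a $\lfloor13D\rfloor$-sweep with probability at least $\frac12(\theta/4)^{N-1}$. Their total length is $T=(2N-1)K\le2ND/p$. ∎

## References

[1] Y. J. Do and J. G. Lee, "A distributed observer with random agent activations over random communication networks," arXiv:2611.11392, 2026.

[2] The 2025 paper cited in [1] under the key KLS25. It is described here as reported in [1].

[3] S. Koo, J. G. Lee, and H. Shim, "On stability of a distributed observer over switching networks: The case of commutative coupling," arXiv:2609.26065, 2026.

[4] T. Kim, C. Lee, and H. Shim, "Completely decentralized design of distributed observer for linear systems," *IEEE Trans. Autom. Control*, 2020.

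[5] L. Wang, J. Liu, A. S. Morse, and B. D. O. Anderson, "A distributed observer for a discrete-time linear system," arXiv:1903.05486, 2019.

[6] S. Wang and M. Guay, "Distributed state estimation for jointly observable linear systems over time-varying networks," arXiv:2302.12161, 2023.

[7] A. Mitra, J. A. Richards, S. Bagchi, and S. Sundaram, "Distributed state estimation over time-varying graphs: Exploiting the age-of-information," arXiv:2001.07006, 2020.

[8] S. Mou, J. Liu, and A. S. Morse, "A distributed algorithm for solving a linear algebraic equation," arXiv:1503.00808, 2015.

[9] J. Liu, A. S. Morse, A. Nedić, and T. Başar, "Exponential convergence of a distributed algorithm for solving linear algebraic equations," arXiv:1701.00554, 2017.

[10] P. Yi, J. Lei, J. Chen, Y. Hong, and G. Shi, "Distributed linear equations over random networks," arXiv:2008.09795, 2020.

[11] A. Nedić, A. Ozdaglar, and P. A. Parrilo, "Constrained consensus and optimization in multi-agent networks," *IEEE Trans. Autom. Control*, 2010.

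[12] L. Moreau, "Time-dependent unidirectional communication in multi-agent systems," arXiv:math/0306426, 2003. This paper shows that additional one-way communication can harm consensus, the effect behind Sections I-A and IV.

[13] V. Gupta, A. F. Dana, J. P. Hespanha, R. M. Murray, and B. Hassibi, "Data transmission over networks for estimation and control," *IEEE Trans. Autom. Control*, 2009.
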